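\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\sq}{^{\otimes 2}}

\begin{document}

\title[Pooled covariance kernel under a change in mean]{On the pooled covariance kernel of functional data with a change in mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A change in the mean of a sequence of curves inflates their sample covariance kernel. Banerjee and Mazumder reduced this effect by splitting the sample at a trial point and centring the two segments separately. Their main theorem gives the limit of the resulting estimator. We prove that theorem by computing the first two moments of a single segment. The only probabilistic input is the scalar strong law of large numbers, and there are no remainder terms to estimate. The convergence holds almost surely, and a monotonicity argument shows that it is uniform in the split point. As a consequence, the null limit of their test process holds without a fourth moment assumption.
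\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Tests for a change in the mean of functional data often project the curves on estimated principal components. It therefore matters how the estimated covariance kernel behaves when a change is present. \cite{Berkes} constructed such a test and found that a single change adds a rank one term to the limit of the sample covariance kernel. \cite{Aue} studied the estimation of the change point in the same model, and \cite{AK} treated dependent curves. \cite{BM} proposed to split the sample at a trial fraction $u$ and to centre each segment at its own mean. Their Theorem 3.1, which they single out as their principal result, determines how much of the rank one term survives. A later account of their test is \cite{BM18}; our numbering and comparisons refer only to the 2015 preprint. For scalar data the estimator is the normalized residual sum of squares of a fit with one break, whose uniform limit in probability appears in \cite{Bai}. Segmentwise centring of curves is also used by \cite{Jiao} and discussed by \cite{BHT}.

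The proof in \cite{BM} is the only one we know of for curves and general $u$. It compares both segments with the grand mean and then controls three remainder kernels, one of them by a central limit theorem in Hilbert space. In this paper we prove the theorem, under the same assumptions, without introducing the grand mean. We show that a segment with length $p$ before the change and length $q$ after it contributes a bias with coefficient $pq/(p+q)$, and we add the two contributions. Working with one segment has a second benefit. The scatter of a segment increases when the segment grows, so pointwise convergence is automatically uniform.

Section \ref{sec2} fixes the model and recalls the law of large numbers. The results are stated in Section \ref{sec3}, and Section \ref{sec4} compares the argument with the earlier one. The proofs are in the Appendix (Section \ref{sec5}), beginning with that of the main theorem, which does not depend on the others.

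\section{Preliminaries and assumptions}\label{sec2}

Let $\tau=[0,1]$, and let $\|\cdot\|$ denote the norm of $L^2(\tau)$ or of $L^2(\tau\times\tau)$, as appropriate. For $x,y\in L^2(\tau)$ write $x\otimes y$ for the kernel $x(t)y(s)$, and $x\sq=x\otimes x$. This product is bilinear and satisfies $\|x\otimes y\|=\|x\|\,\|y\|$, so it is continuous. We identify a kernel with its integral operator. The integer part of $x$ is $[x]$.

\subsection{Assumptions}
We keep the labels of \cite{BM}. Their fourth moment assumption A3 is not needed, and A2 is used only in Theorem \ref{thm3}.

\begin{itemize}
\item[A1.] The errors $Y_1,Y_2,\ldots$ are independent and identically distributed in $L^2(\tau)$, with $EY_1=0$ and $E\|Y_1\|^2<\infty$. Their covariance kernel is $c=E(Y_1\sq)$.
\item[A2.] The largest eigenvalues of $c$ satisfy $\lambda^1>\cdots>\lambda^d>\lambda^{d+1}$. The corresponding orthonormal eigenfunctions are denoted by $\upsilon^l$.
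\item[A4.] The errors satisfy A1 and, for some $\theta\in(0,1)$ and $\mu_1,\mu_2\in L^2(\tau)$,
\[
X_i=\begin{cases}\mu_1+Y_i,&1\le i\le[N\theta],\\ \mu_2+Y_i,&[N\theta]<i\le N.\end{cases}
\]
\end{itemize}
Put $\Delta=\mu_1-\mu_2$. The null hypothesis $H_0$ is the case $\Delta=0$. Taking the errors from one infinite sequence does not affect statements about convergence in probability, which involve only the law of each sample.

\subsection{The law of large numbers}
If $\xi_1,\xi_2,\ldots$ are independent and identically distributed in a separable Hilbert space and $E\|\xi_1\|<\infty$, then $n^{-1}\sum_{i\le n}\xi_i\to E\xi_1$ in norm, almost surely \citep[Theorem 2.4]{Bosq}. We recall the standard reduction to the scalar law. Let $\Pi_m$ project on the first $m$ vectors of an orthonormal basis. The scalar law, applied to these $m$ coordinates and to $\|\xi_i-\Pi_m\xi_i\|$, gives
\[
\limsup_{n\to\infty}\Big\|\frac1n\sum_{i\le n}\xi_i-E\xi_1\Big\|\le 2E\|\xi_1-\Pi_m\xi_1\|\quad\text{almost surely.}
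\]
The right side tends to zero as $m\to\infty$, by dominated convergence.

Since $\|Y_i\sq\|=\|Y_i\|^2$, under A1 we have, with probability one,
\begin{equation}\label{lln}
\frac1n\sum_{i\le n}Y_i\to0\qquad\text{and}\qquad\frac1n\sum_{i\le n}Y_i\sq\to c .
\end{equation}

\section{Methodology and Main results}\label{sec3}

For an interval $J=(a,b]\subset(0,1]$, let $\sum_J$ denote summation over the indices $i$ with $i/N\in J$. There are $n_J=[Nb]-[Na]$ of them. Define the mean and the scatter of this segment by
\[
\overline X_J=\frac1{n_J}\sum_JX_i,\qquad W_N(J)=\frac1N\sum_J(X_i-\overline X_J)\sq,
\]
with $W_N(J)=0$ if $n_J=0$. The estimator of \citet[equation (3.3)]{BM} is
\begin{equation}\label{est}
\widehat c_u=W_N\big((0,u]\big)+W_N\big((u,1]\big).
\end{equation}
In particular, $\widehat c_1$ is the ordinary sample covariance kernel. The following is their main theorem, with almost sure convergence in place of convergence in probability.

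\begin{theorem}\label{thm1}
Assume A4, and for $u\in[0,1]$ put
\[
c_u=c+\theta(1-\theta)f_\theta(u)\,\Delta\sq,\qquad
f_\theta(u)=\frac{\max\{u,\theta\}-\min\{u,\theta\}}{\max\{u,\theta\}\,(1-\min\{u,\theta\})}.
\]
Then $f_\theta(u)\in[0,1]$ and, as $N\to\infty$,
\[
\iint\big[\widehat c_u(t,s)-c_u(t,s)\big]^2\,dt\,ds\longrightarrow0
\]
almost surely, and hence in probability.
\end{theorem}

\begin{remark}
The case $u=1$, where $f_\theta=1$, is the limit found by \cite{Berkes}. It is a conclusion of our proof and is not used in it.
\end{remark}

A change point test examines all split points together, so it calls for a uniform version of the theorem. No further assumption is required.

\begin{theorem}\label{thm2}
Under A4, $\sup_{0\le u\le1}\|\widehat c_u-c_u\|\to0$ almost surely.
\end{theorem}

\begin{corollary}
Let $\widehat\theta_N$ be any $[0,1]$-valued statistic. Under $H_0$, $\|\widehat c_{\widehat\theta_N}-c\|\to0$ almost surely. Under A4, $\|\widehat c_{\widehat\theta_N}-c\|\xrightarrow{P}0$ whenever $\widehat\theta_N\xrightarrow{P}\theta$.
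\end{corollary}
\noindent
Proof: Apply Theorem \ref{thm2}. Under $H_0$ we have $c_u=c$ for all $u$. In general $u\mapsto c_u$ is continuous and $c_\theta=c$. \hfill$\square$

\begin{remark}
The proofs of Theorems \ref{thm1} and \ref{thm2} use nothing about the errors except \eqref{lln}. Both theorems therefore hold for stationary ergodic errors with mean zero and $E\|Y_1\|^2<\infty$, with Birkhoff's theorem replacing the scalar law in Section \ref{sec2}.
\end{remark}

Let $\widehat\lambda^1_u\ge\widehat\lambda^2_u\ge\cdots$ be the eigenvalues of $\widehat c_u$, with orthonormal eigenfunctions $\widehat\upsilon^l_u$. The test of \cite{BM} is built on the process
\[
R_N(u)=\sum_{l=1}^d\frac{\langle Z_N(u),\widehat\upsilon^l_u\rangle^2}{\widehat\lambda^l_u},\qquad
Z_N(u)=\frac1{\sqrt N}\Big(\sum_{i=1}^{[Nu]}X_i-u\sum_{i=1}^NX_i\Big),
\]
where a term with zero denominator is read as zero. Their Theorem 3.10 gives its null limit under A1--A3. The uniform convergence of the eigenfunctions, which enters that limit, is stated without proof in their Remark 3.9. Theorem \ref{thm2} supplies it and makes A3 unnecessary.

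\begin{theorem}\label{thm3}
Under A1, A2 and $H_0$, $R_N\xrightarrow{d}\sum_{l=1}^dB_l^2$ in the Skorohod space $D[0,1]$, where $B_1,\ldots,B_d$ are independent standard Brownian bridges.
\end{theorem}

\section{Discussions and conclusions}\label{sec4}

The proof of \cite{BM} writes $\widehat c_u$ as $\widehat c_1$ minus two corrections, expands the corrections into signal and noise, expands $\widehat c_1$ as well, and recombines the results. The law of large numbers handles two of the remainders, and a Gaussian limit theorem \citep[Theorem 5.1]{HK} handles the third. The expansions depend on whether the split precedes or follows the change, and the second case is left to the reader.

Here the single limit \eqref{seg} replaces all these steps. It covers the first segment, the second segment and the whole sample at once. The order of $u$ and $\theta$ matters only when two lengths are substituted into $pq/(p+q)$. The formula also explains the bias: $pq/(p+q)$ is the length of a segment times the variance, within that segment, of the indicator of lying before the change.

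The tools are classical. Theorem \ref{thm1} rests on the identity expressing a variance through the first two moments. Theorem \ref{thm2} applies to operators the grid argument familiar from the theorems of P\'olya and Glivenko--Cantelli. The deduction of Theorem \ref{thm3} follows the scheme of \cite{Berkes}. The estimator and its limit $c_u$ are due to Banerjee and Mazumder. We have not revisited their results on the consistency and power of the test.

\section{Appendix}\label{sec5}

\noindent
\textbf{Proof of Theorem \ref{thm1}:}
Subtracting $\mu_2$ from all observations leaves every $W_N(J)$ unchanged, so we may take $X_i=Y_i+\Delta\,\mathbf 1\{i/N\le\theta\}$. Fix an outcome for which \eqref{lln} holds.

Let $J=(a,b]$ with $a<b$, and let $p$ and $q$ be the lengths of $J^-=J\cap(0,\theta]$ and $J\setminus J^-$. Then $n_J/N\to p+q$ and $n_{J^-}/N\to p$. A sum over an interval is a difference of two initial sums, so \eqref{lln} gives
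\[
\frac1N\sum_JY_i\to0,\qquad\frac1N\sum_{J^-}Y_i\to0,\qquad\frac1N\sum_JY_i\sq\to(p+q)c .
\]
Passing from $Y_i$ to $X_i$ affects only the terms in $J^-$. There it adds $\Delta$ to $Y_i$, and it adds $\Delta\sq+\Delta\otimes Y_i+Y_i\otimes\Delta$ to $Y_i\sq$. Hence
\[
\frac1N\sum_JX_i\to p\Delta,\qquad\frac1N\sum_JX_i\sq\to(p+q)c+p\Delta\sq .
\]
Since $p-p^2/(p+q)=pq/(p+q)$, it follows that
\begin{equation}\label{seg}
W_N(J)=\frac1N\sum_JX_i\sq-\frac N{n_J}\Big(\frac1N\sum_JX_i\Big)\sq
\longrightarrow(p+q)c+\frac{pq}{p+q}\,\Delta\sq .
\end{equation}

Now add the limits for $J=(0,u]$ and $J=(u,1]$, an empty interval contributing zero. The coefficients of $c$ sum to one. Only an interval with $\theta$ in its interior has $pq\ne0$, so the coefficient of $\Delta\sq$ is
\[
\frac{(\theta-u)(1-\theta)}{1-u}\quad\text{if }u\le\theta,\qquad\qquad
\frac{\theta(u-\theta)}{u}\quad\text{if }u\ge\theta .
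\]
In both cases this equals $\theta(1-\theta)f_\theta(u)$. Finally, $f_\theta(u)\in[0,1]$ because its numerator is nonnegative and its denominator minus its numerator is $\min\{u,\theta\}(1-\max\{u,\theta\})\ge0$. \hfill$\square$

\bigskip\noindent
\textbf{Proof of Theorem \ref{thm2}:}
Keep the same outcome. For $x\in L^2(\tau)$,
\[
\langle W_N(J)x,x\rangle=\min_{z\in\mathbb R}\frac1N\sum_J\big(\langle X_i,x\rangle-z\big)^2 ,
\]
so $W_N(J)$ increases with $J$ in the order of quadratic forms. For symmetric kernels, $0\le A\le B$ implies $\|A\|\le\|B\|$. Indeed, in an orthonormal eigenbasis $(e_l)$ of $A$,
\[
\|A\|^2=\sum_l\langle Ae_l,e_l\rangle^2\le\sum_l\langle Be_l,e_l\rangle^2\le\|B\|^2 .
\]

Let $F_N(u)$ be either of the two terms in \eqref{est}. It is monotone in $u$, so $\|F_N(u)-F_N(a)\|\le\|F_N(b)-F_N(a)\|$ whenever $a\le u\le b$. By \eqref{seg}, $F_N$ has a pointwise limit $F$. This limit is continuous on $[0,1]$, because $pq/(p+q)$, taken as zero at the origin, is continuous for $p,q\ge0$. If $a\le u\le b$ and $a,b$ are neighbouring points of the grid $\{0,1/m,\ldots,1\}$, then
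\[
\|F_N(u)-F(u)\|\le\|F_N(b)-F_N(a)\|+\|F_N(a)-F(a)\|+\|F(a)-F(u)\| .
\]
As the grid is finite,
\[
\limsup_{N\to\infty}\ \sup_u\|F_N(u)-F(u)\|\le2\sup_{|v-w|\le1/m}\|F(v)-F(w)\| .
\]
The right side tends to zero as $m\to\infty$. \hfill$\square$

\bigskip\noindent
\textbf{Proof of Theorem \ref{thm3}:}
Put $g=\min_{l\le d}(\lambda^l-\lambda^{l+1})>0$. The standard perturbation bounds \citep[Lemmas 4.2 and 4.3]{Bosq} state that, for $l\le d$,
\[
|\widehat\lambda^l_u-\lambda^l|\le\|\widehat c_u-c\|,\qquad
\min_{\pm}\|\widehat\upsilon^l_u\pm\upsilon^l\|\le\frac{2\sqrt2}{g}\,\|\widehat c_u-c\| .
\]
Since $\lambda^d>0$ and $c_u=c$ under $H_0$, Theorem \ref{thm2} gives
\[
\varepsilon_N:=\sup_u\sum_{l=1}^d\Big\|\frac{(\widehat\upsilon^l_u)\sq}{\widehat\lambda^l_u}-\frac{(\upsilon^l)\sq}{\lambda^l}\Big\|\to0\quad\text{almost surely.}
\]
Under $H_0$, replacing $X_i$ by $Y_i$ changes $Z_N(u)$ by at most $\|\mu_1\|/\sqrt N$ in norm. Doob's inequality gives $E\max_{k\le N}\|\sum_{i\le k}Y_i\|^2\le4NE\|Y_1\|^2$. Hence $\sup_u\|Z_N(u)\|=O_P(1)$, and
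\[
\sup_u\Big|R_N(u)-\sum_{l=1}^d\frac{\langle Z_N(u),\upsilon^l\rangle^2}{\lambda^l}\Big|
\le\varepsilon_N\sup_u\|Z_N(u)\|^2\xrightarrow{P}0 .
\]
The vectors $(\langle Y_i,\upsilon^l\rangle/\sqrt{\lambda^l})_{l\le d}$ are independent and identically distributed, with mean zero and identity covariance matrix. By Donsker's theorem in $\mathbb R^d$, the process $(\langle Z_N(\cdot),\upsilon^l\rangle/\sqrt{\lambda^l})_{l\le d}$ converges in distribution to $(B_l)_{l\le d}$. The continuous mapping theorem completes the proof. \hfill$\square$

\end{document}
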